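# Sharp Bounds Between Dynamical and Pooled Correlation for Gaussian Curves

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The dynamical correlation $\rho$ of two random curves is obtained by standardizing each subject's curves and then taking an expectation. Taking expectations first gives the pooled correlation $r$. We ask how far apart the two can be for jointly Gaussian curves. We show that $|\rho-r|\le\{\pi(1-r^2)/2\}^{1/2}$ for every covariance structure, and that the constant cannot be lowered. When $r$ exceeds an absolute constant $r_0<1$, which we do not compute, the infimum of $\rho$ is exactly $1-2xR(x)$, where $x^2=(1-r)/(1+r)$ and $R$ is the Mills ratio. For exchangeable Gaussian curves this formula is exact for all $r\ge r_1\approx0.246$. In that class the two correlations can have opposite signs if and only if $0<|r|<r^*\approx0.455$, and the supremum of their difference is about $0.478$. For Gaussian curves with separable covariance, $\rho$ lies between $(2/\pi)\arcsin r$ and $r$, and progressively shrinking the higher principal components never increases $|\rho|$.

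KEY WORDS: Attenuation; Curve data; Mills ratio; Ratio of quadratic forms; Sign reversal; Spatial sign.

## 1. INTRODUCTION

When two responses are followed over time in a sample of subjects, their association is often reported as a single number. One may compute a correlation for each subject and average the results. One may also average the within-subject covariances and variances first, and form a correlation afterwards.

The first route leads to the *dynamical correlation* of Dubin and Müller (2005), who remark that placing the expectation outside the standardization departs from the usual definition of correlation. The second route leads to what we call *pooled correlation*. It corresponds to the within-subject correlation of Bland and Altman (1995). A measure of the pooled type, with a different centering, was used for gene networks by Opgen-Rhein and Strimmer (2006), also under the name dynamical correlation. It is therefore of interest to know what one of these numbers implies about the other.

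Exact results are available for particular Gaussian models. If both curves are random multiples of one function, dynamical correlation is given by the arcsine formula of Sheppard (1899). For finitely many components with equal variances and a common correlation, it is the mean of the ordinary sample correlation coefficient (Fisher, 1915; Hotelling, 1953). The empirical correlation of Brownian paths was studied by Ernst, Shepp, and Wyner (2017) and Ernst, Rogers, and Zhou (2019), and that of autoregressive series by Ernst and Huang (2023).

The closest work for arbitrary covariances concerns a single standardized vector. Dürre, Tyler, and Vogel (2016) showed that the eigenvalues of the spatial sign covariance matrix are closer together than those of the covariance matrix. Han and Liu (2018) gave bounds for these eigenvalues that are accurate when the effective rank is large. Curve data often have one dominant principal component, however, and this is the case in which the largest discrepancies below arise. Extremal problems for a single Gaussian quadratic form were solved by Székely and Bakirov (2003), whereas dynamical correlation involves three forms that need not commute. We are not aware of earlier sharp bounds between the two correlations over general Gaussian covariance structures.

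This article provides such bounds. They depend neither on the number of components nor on the weight function, and they show that the order of the two operations can determine the sign of the result. The main limitation is that, for unrestricted Gaussian pairs, we obtain the exact lower envelope only when $r$ is close to 1. An explicit and much wider range is obtained under exchangeability.

Section 2 defines the two measures and introduces the extremal curves. Bounds for arbitrary Gaussian pairs are stated in Section 3. Section 4 treats exchangeable pairs, separable pairs, and measurement error. Numerical examples follow in Section 5 and open questions in Section 6. Proofs are collected in the Appendix.

## 2. DEFINING THE TWO CORRELATIONS

Let $w$ be a probability density on the time domain, and write $\langle f,g\rangle=\int fg\,w\,dt$ and $\|f\|^2=\langle f,f\rangle$. From each of two response curves subtract the population mean function, and then the time average of what remains. The resulting curves $X$ and $Y$ are the dynamic random parts in the model of Dubin and Müller. The dynamical and pooled correlations are

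$$\rho=E\,\frac{\langle X,Y\rangle}{\|X\|\,\|Y\|},\qquad r=\frac{E\langle X,Y\rangle}{(E\|X\|^2\,E\|Y\|^2)^{1/2}}. \tag{1}$$

Both are unchanged by positive rescaling of either curve, so we assume $E\|X\|^2=E\|Y\|^2=1$. Both change sign when $Y$ is replaced by $-Y$.

Without a distributional assumption the two numbers are unrelated. A small fraction of subjects with very large amplitudes can determine $r$ while hardly affecting $\rho$. We consider *Gaussian pairs*, meaning that $(X,Y)$ is jointly Gaussian with mean zero in $L^2(dw)\times L^2(dw)$. Throughout, $\eta_1,\eta_2,\ldots$ are orthonormal functions that are orthogonal to the constants, and $g,g_1,g_2,\ldots$ are independent standard normal variables.

Our approach is to express $\rho$ as a mixture of expected ratios of quadratic forms. For $-1<b<1$ let

$$Q_b=\frac{1+b}{2}\|X\|^2+\frac{1-b}{2}\|Y\|^2,\qquad \kappa_b=E\,\frac{\langle X,Y\rangle}{Q_b},$$

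and let $\nu(db)=db/\{\pi(1-b^2)^{1/2}\}$ be the arcsine law. An elementary integration gives $\int Q_b^{-1}\nu(db)=(\|X\|\,\|Y\|)^{-1}$. Fubini's theorem applies because $|\langle X,Y\rangle|\le\|X\|\,\|Y\|$, so

$$\rho=\int\kappa_b\,\nu(db). \tag{2}$$

The bounds involve the Mills ratio

$$R(x)=e^{x^2/2}\int_x^\infty e^{-t^2/2}\,dt=\int_0^\infty e^{-xt-t^2/2}\,dt,\qquad x\ge0.$$

Each function $(-1)^kR^{(k)}$ is positive and decreasing, $R(0)=R''(0)=(\pi/2)^{1/2}$, and

$$R'=xR-1,\qquad R''=R+xR'=(1+x^2)R-x,\qquad R'''=2R'+xR''. \tag{3}$$

Substituting $s=x(1+2t)^{1/2}$ in the integral below gives, for $x>0$,

$$E\,\frac1{g^2+x^2}=\int_0^\infty e^{-tx^2}(1+2t)^{-1/2}\,dt=\frac{R(x)}x. \tag{4}$$

Now fix $r\in(-1,1)$, put $u=(1+r)/2$ and $x=\{(1-r)/(1+r)\}^{1/2}$, and consider

$$X=u^{1/2}g_1\eta_1+Z,\qquad Y=u^{1/2}g_1\eta_1-Z,\qquad Z=\Big(\frac{1-u}{d}\Big)^{1/2}\sum_{j=2}^{d+1}g_j\eta_j. \tag{5}$$

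These curves agree in one dominant component and oppose each other in $d$ minor ones. Their pooled correlation is $r$. As $d\to\infty$ we have $\|Z\|^2\to1-u$ in probability, so by (4) their dynamical correlation tends to

$$\ell(r)=E\,\frac{g^2-x^2}{g^2+x^2}=1-2xR(x). \tag{6}$$

The function $\ell$ is strictly increasing, and by (3),

$$r-\ell(r)=R''(x)\,(1-r^2)^{1/2}. \tag{7}$$

The discrepancy has a simple source. Subjects with a large dominant score carry most of the weight in $r$. Subjects with a small dominant score have nearly opposite curves, and they count fully in $\rho$.

## 3. BOUNDS FOR GAUSSIAN CURVES

The first result holds without any condition on the covariance structure.

**Theorem 1.** *Every Gaussian pair satisfies*

$$|\rho-r|\le\Big\{\frac\pi2\,(1-r^2)\Big\}^{1/2}. \tag{8}$$

*The constant $\pi/2$ cannot be replaced by a smaller one.*

In particular, $\rho$ and $r$ have the same sign whenever $|r|>\{\pi/(\pi+2)\}^{1/2}\approx0.782$. The optimality of the constant follows from (7) by letting $r\to1$. For strongly correlated curves more is true: the family (5) is extremal at each fixed value of $r$.

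**Theorem 2.** *There is an absolute constant $r_0<1$ such that, for every $r\in(r_0,1)$, the infimum of $\rho$ over all Gaussian pairs with pooled correlation $r$ equals $\ell(r)$.*

Theorem 1 is proved by bounding each $\kappa_b$ separately, using a dimension-free inequality for the eigenvalues of the spatial sign covariance (Lemma 1). This is not enough for Theorem 2, because an individual $\kappa_b$ can fall below $\ell(r)$. The proof instead follows the leading eigenvalue of $Q_b$ as $b$ varies. It shows that what can be gained by moving this eigenvalue is outweighed, after averaging in (2), by a loss in a Cauchy–Schwarz inequality.

## 4. EXTENSIONS INCLUDING EXCHANGEABILITY, SMOOTHING, AND MEASUREMENT ERROR

### 4.1 Exchangeable curves

A Gaussian pair is *exchangeable* if $(X,Y)$ and $(Y,X)$ have the same distribution, or equivalently if $X+Y$ and $X-Y$ are independent. In terms of the unscaled curves, the two autocovariance functions are proportional and the cross-covariance function is symmetric. This is a natural model for twins or for paired organs. The pairs (5) are exchangeable.

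The function

$$q(u)=E\,\frac{g^2}{ug^2+1-u},\qquad 0\le u\le1,$$

is strictly convex, with $q(0)=q(1)=1$, and $\ell(r)=(1+r)\,q\{(1+r)/2\}-1$. Let $u_1$ be the minimizer of $q$, put $r_1=2u_1-1$, and define

$$\ell_*(r)=\begin{cases}\ell(r),&r\ge r_1,\\ (1+r)\,q(u_1)-1,&r\le r_1,\end{cases}$$

with $\ell(1)=1$. Let $r^*$ be the zero of $\ell$, and let $\Delta=\max_r\{r-\ell(r)\}$. Evaluating the Mills ratio gives

$$r_1\approx0.246,\qquad q(u_1)\approx0.680,\qquad r^*\approx0.455,\qquad\Delta\approx0.478.$$

**Theorem 3.** *Every exchangeable Gaussian pair satisfies $\ell_*(r)\le\rho\le-\ell_*(-r)$. Within this class:*

*(a) for each $r\in[r_1,1)$, the infimum of $\rho$ equals $\ell(r)$;*

*(b) there is a pair with pooled correlation $r$ and $\rho r<0$ if and only if $0<|r|<r^*$;*

*(c) the supremum of $|\rho-r|$ equals $\Delta$.*

The same argument gives a uniform bound without exchangeability, which complements (8) for small and moderate $|r|$.

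**Corollary.** *Every Gaussian pair satisfies $|\rho-r|<0.81$.*

### 4.2 Separable curves and smoothing

Suppose that the correlation is the same in every component. Let

$$X=\sum_j\sigma_jg_j\eta_j,\qquad Y=\sum_j\sigma_jg_j'\eta_j, \tag{9}$$

where $\sigma_1\ge\sigma_2\ge\cdots\ge0$, $0<\sum\sigma_j^2<\infty$, and the $(g_j,g_j')$ are independent standard bivariate normal pairs with correlation $r$. The pooled correlation is $r$ for every sequence $\sigma$. Write $\rho(\sigma)$ for the dynamical correlation, and $\rho_d$ for its value when there are exactly $d$ nonzero $\sigma_j$, all equal.

**Theorem 4.** *Assume (9) with $0<r<1$. If $a_1\ge a_2\ge\cdots\ge0$ and $a_1>0$, then*

$$\rho(a_1\sigma_1,a_2\sigma_2,\ldots)\le\rho(\sigma_1,\sigma_2,\ldots).$$

*Consequently $(2/\pi)\arcsin r\le\rho(\sigma)\le r$, and neither bound can be improved. If at most $d$ of the $\sigma_j$ are nonzero, then $\rho(\sigma)\le\rho_d$.*

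Negative $r$ is covered by a change of sign. Thus a smoother that acts diagonally on the principal components, and shrinks the higher ones more, can only attenuate dynamical correlation in model (9). Truncation of the Karhunen–Loève expansion is an example.

The theorem also applies to discrete time. Consider two Gaussian series of the same length, with constant means and covariance matrix $\left(\begin{smallmatrix}1&r\\ r&1\end{smallmatrix}\right)\otimes\Sigma$, where $\Sigma$ is positive definite. Whatever $\Sigma$ is, their expected sample correlation lies between Sheppard's value and the value for independent, identically distributed observations.

### 4.3 Measurement error

Independent errors attenuate pooled correlation but preserve its sign. They can reverse the sign of dynamical correlation. Suppose that $X$ and $Y$ lie in a space of dimension $d$, and add independent $N(0,\tau^2I_d)$ errors to their two score vectors.

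For a standard normal vector $G$, let $\psi(y)=E\{(y+G)/|y+G|\}$. This function is odd and smooth, and has a bounded derivative. Its derivative at zero is $cI_d$, with $c=E|G|/d$. The dynamical correlation of the noisy curves is $\rho_\tau=E\langle\psi(X/\tau),\psi(Y/\tau)\rangle$, so dominated convergence gives

$$\tau^2\rho_\tau\longrightarrow c^2r,\qquad\tau\to\infty.$$

Whenever $\rho r<0$, sufficiently large errors therefore change the sign of the dynamical correlation.

## 5. NUMERICAL EXAMPLES

Table 1 lists the lower bounds of Theorems 3 and 4. Every entry is an exact infimum, up to rounding, except the starred one. For that entry the infimum lies between $-0.320$ and $\ell(0)\approx-0.311$.

Table 1. Lower Bounds for Dynamical Correlation of Gaussian Curves

| Pooled correlation $r$ | 0 | .3 | .5 | .7 | .9 | .99 |
|---|---|---|---|---|---|---|
| Exchangeable | −.320* | −.115 | .036 | .224 | .517 | .832 |
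| Separable | 0 | .194 | .333 | .494 | .713 | .910 |

Sign reversal does not require many components. Take

$$X=k^{1/2}g_1\eta_1+g_2\eta_2+g_3\eta_3,\qquad Y=k^{1/2}g_1\eta_1-g_2\eta_2-g_3\eta_3,\qquad k>1.$$

Since $g_1/(g_1^2+g_2^2+g_3^2)^{1/2}$ is uniform on $[-1,1]$, we find

$$r=\frac{k-2}{k+2},\qquad\rho=\frac{2k}{k-1}\Big\{1-\frac{\arctan(k-1)^{1/2}}{(k-1)^{1/2}}\Big\}-1.$$

For $k=2$ this gives $r=0$ and $\rho=3-\pi$. For $k=3$ it gives $r=0.2$ and $\rho\approx-0.027$.

These discrepancies are comparable in size to reported effects. Dubin and Müller estimate a dynamical correlation of $-0.298$ between albumin and C-reactive protein. We do not suggest that their data resemble (5), but Gaussian curves with zero pooled correlation can have a dynamical correlation of that magnitude.

## 6. DISCUSSION

Dynamical and pooled correlation are different parameters even for Gaussian curves, and the results above quantify the difference. They concern population values and fully observed curves. Error due to sampling subjects or observation times is a separate matter.

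The principal open question is the range of validity of Theorem 2. We conjecture that $\ell(r)$ is the infimum over all Gaussian pairs for every $r\ge r^*$. If so, $r^*$ would be the threshold for sign reversal without exchangeability. We have proved only that this threshold lies between $0.455$ and $0.782$, and the constant $r_0$ produced by our argument is very close to 1. The exact upper envelope of $\rho$ for positive $r$ also remains open.

## APPENDIX

### A.1. Preliminaries.

Project $X$ and $Y$ on the first $d$ elements of an orthonormal basis, add independent $N(0,d^{-2}I_d)$ vectors, and rescale. This preserves exchangeability, and the resulting pairs converge to $(X,Y)$ in mean square. Their pooled correlations converge to $r$. Since $X$ and $Y$ are nonzero almost surely, their dynamical correlations converge to $\rho$ by bounded convergence. In proving the inequalities of Theorems 1–3 and the Corollary, we may therefore assume that $X,Y\in\mathbb R^d$ have a nonsingular joint covariance matrix.

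Write $X=A_1G$ and $Y=A_2G$, with $G$ standard normal in $\mathbb R^{2d}$. Then $\langle X,Y\rangle=G^TNG$ and $Q_b=G^TB_bG$, where

$$N=\tfrac12(A_1^TA_2+A_2^TA_1),\qquad B_b=\tfrac{1+b}2A_1^TA_1+\tfrac{1-b}2A_2^TA_2.$$

Let $\lambda_1\ge\cdots\ge\lambda_{2d}>0$ be the eigenvalues of $B_b$, with orthonormal eigenvectors $e_i$ chosen measurably in $b$. We usually suppress the dependence on $b$. Put $\alpha_i=A_1e_i$, $\beta_i=A_2e_i$, and

$$n_i=\langle\alpha_i,\beta_i\rangle,\qquad p_i=\tfrac12(|\alpha_i|^2+|\beta_i|^2),\qquad c_i=\tfrac12(|\alpha_i|^2-|\beta_i|^2).$$

Then $\lambda_i=p_i+bc_i$ and $n_i^2+c_i^2\le p_i^2$. Moreover $\sum\lambda_i=\sum p_i=1$, $\sum c_i=0$, and $\sum n_i=r$.

With $g_i=e_i^TG$ we have $Q_b=\sum\lambda_ig_i^2$. Let $m_i=E(g_i^2/Q_b)$, so that $\sum\lambda_im_i=1$. The numbers $\lambda_im_i$ are the spatial sign eigenvalues corresponding to the $\lambda_i$. By symmetry $E(g_ig_j/Q_b)=0$ for $i\ne j$. Hence

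$$\kappa_b=\sum m_in_i=r+\sum(m_i-1)(n_i-r\lambda_i). \tag{A.1}$$

Define

$$K_b^2=\sum\lambda_i(m_i-1)^2=\sum\lambda_im_i^2-1,\qquad\delta_b=1-\sum\frac{n_i^2}{\lambda_i}=\sum\frac{p_i^2-b^2c_i^2-n_i^2}{\lambda_i}.$$

The last equality uses $\sum(p_i-bc_i)=1$. Each numerator is at least $(1-b^2)c_i^2$, and also at least $(1-b^2)(p_i^2-n_i^2)$. Since $\lambda_i\le(1+|b|)p_i$, we obtain

$$\delta_b\ge(1-b^2)\sum\frac{c_i^2}{\lambda_i}\ge0,\qquad\delta_b\ge(1-|b|)\Big(1-\sum|n_i|\Big). \tag{A.2}$$

Finally, $\sum(n_i-r\lambda_i)^2/\lambda_i=1-r^2-\delta_b$. The Cauchy–Schwarz inequality in (A.1) yields

$$|\kappa_b-r|\le K_b\,(1-r^2-\delta_b)^{1/2}. \tag{A.3}$$

### A.2. A spectral inequality and proof of Theorem 1.

**Lemma 1.** *Let $z=\{(1-\lambda_1)/\lambda_1\}^{1/2}$. Then (a) $K_b^2\le\pi/2$, and (b) there is an absolute constant $x_0>0$ such that $K_b\le R''\{\min(z,x_0)\}$.*

*Proof.* Sums in this proof run over $i\ge2$. Let $\zeta_i=\lambda_i/\lambda_1\le1$, and define

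$$V=(\zeta_i^{1/2}g_i)_{i\ge2},\qquad\xi=|V|,\qquad U=V/\xi.$$

Then $E\xi^2=z^2$ and $Q_b=\lambda_1(g_1^2+\xi^2)$. Integrating over $g_1$ by (4) gives

$$\lambda_1m_1=-ER'(\xi),\qquad\lambda_1m_i=E\{g_i^2R(\xi)/\xi\}\quad(i\ge2).$$

Work in the Hilbert space of square integrable random vectors, with norm $\|\cdot\|_2$. Let $\Pi$ be the orthogonal projection onto the span of the orthonormal elements having $g_i$ in coordinate $i$ and zeros elsewhere. The coefficients of $R(\xi)U$ on these elements are $\zeta_i^{1/2}\lambda_1m_i$. Since $1/\lambda_1=1+z^2$,

$$\frac{1+K_b^2}{1+z^2}=\{ER'(\xi)\}^2+\|\Pi\{R(\xi)U\}\|_2^2. \tag{A.4}$$

(a) Let $F=R^2+R'^2$, a decreasing function. By Jensen's and Bessel's inequalities, (A.4) is at most $EF(\xi)$. Gaussian integration by parts (Stein, 1981) gives $E\{(g_i^2-1)F(\xi)\}=E\{F'(\xi)\zeta_ig_i^2/\xi\}$. Multiply by $\zeta_i$ and sum. Because $F'\le0$ and $\zeta_i\le1$,

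$$E\{(\xi^2-z^2)F(\xi)\}=E\Big\{\frac{F'(\xi)}{\xi}\sum\zeta_i^2g_i^2\Big\}\ge E\{\xi F'(\xi)\}.$$

Therefore

$$1+K_b^2\le(1+z^2)EF(\xi)\le EJ(\xi),\qquad J(t)=(1+t^2)F(t)-tF'(t). \tag{A.5}$$

From (3), $F''-tF'=2F+2R''^2+4R'^2$. It follows that

$$J'(t)=t(2F+tF'-F'')=-t(2R''^2+4R'^2)<0,\qquad t>0.$$

As $J(0)=1+\pi/2$, this proves (a).

(b) We first sharpen Bessel's inequality. Let $W=(a_i\zeta_i^{1/2}g_i)_{i\ge2}$ be orthogonal to $V$, so that $\sum\zeta_ia_i=0$. Lagrange's identity gives

$$E(|W|^2-\langle W,U\rangle^2)=\sum_{i<j}\zeta_i\zeta_j(a_i-a_j)^2\,E(g_i^2g_j^2/\xi^2).$$

Under the probability measure with density $g_i^2g_j^2$, the mean of $\xi^2$ is $z^2+2\zeta_i+2\zeta_j\le3z^2$. Jensen's inequality then shows that $E(g_i^2g_j^2/\xi^2)\ge1/(3z^2)$. Also $\sum_{i<j}\zeta_i\zeta_j(a_i-a_j)^2=z^2\|W\|_2^2$. Hence

$$E\langle W,U\rangle^2\le\tfrac23\|W\|_2^2. \tag{A.6}$$

Choose $\theta$ to minimize $E\{R(\xi)-\theta\xi\}^2$, and let $\Phi=\{R(\xi)-\theta\xi\}U$. Then $R(\xi)U=\theta V+\Phi$, and both $\Phi$ and $\Pi\Phi$ are orthogonal to $V$. Since $\Phi$ is pointwise a multiple of $U$, (A.6) with $W=\Pi\Phi$ gives

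$$\|\Pi\Phi\|_2^2=E\langle\Phi,\Pi\Phi\rangle\le(2/3)^{1/2}\|\Phi\|_2\,\|\Pi\Phi\|_2.$$

Thus (A.4) is at most $EF(\xi)-\|\Phi\|_2^2/3$.

Put $\epsilon=E(\xi/z-1)^2$, so that $E\xi/z=1-\epsilon/2$. The first two derivatives of $F$ are bounded on $[0,\infty)$. Taylor's formula therefore gives $EF(\xi)\le F(z)+Cz\epsilon$ for $z\le1$, with $C$ an absolute constant.

On the other hand, $\min_\theta E(1-\theta\xi)^2=1-(E\xi/z)^2\ge\epsilon/2$, and $|R'|\le1$. The triangle inequality gives

$$\|\Phi\|_2\ge R(z)(\epsilon/2)^{1/2}-z\epsilon^{1/2},$$

which is at least $\epsilon^{1/2}/2$ when $z$ is small. So there is an absolute constant $z_0>0$ such that, for $z\le z_0$,

$$1+K_b^2\le(1+z^2)\{F(z)+Cz\epsilon-\epsilon/12\}\le(1+z^2)F(z)=1+R''(z)^2.$$

The last equality follows from (3).

For $z\ge z_0$, note that $E\xi^4\le3z^4$. The Paley–Zygmund inequality gives $P(\xi^2\ge z^2/2)\ge1/12$. By (A.5) and the monotonicity of $J$,

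$$K_b^2\le\pi/2-\{J(0)-J(z_0/\sqrt2)\}/12.$$

Choose $x_0\in(0,z_0]$ so small that $R''(x_0)^2$ exceeds the right side. Since $R''$ is decreasing, (b) follows. □

Inequality (8) follows from (2), (A.2), (A.3), and Lemma 1(a). Its sharpness follows from (5)–(7), because $R''(x)\to(\pi/2)^{1/2}$ as $r\to1$. This proves Theorem 1. □

### A.3. Proof of Theorem 2.

In view of (5) and (6), it suffices to prove $\rho\ge\ell(r)$. Write

$$\omega=\{(1-r)/2\}^{1/2},\qquad s=(1-r^2)^{1/2}\le2\omega,\qquad\omega_b=\{1-\lambda_1(b)\}^{1/2},\qquad\delta=\int\delta_b\,d\nu\le s^2.$$

Let $k(t)=R''\{t/(1-t^2)^{1/2}\}$. This function is decreasing, and smooth on $[0,1/2]$. By (7), we must show that $r-\rho\le s\,k(\omega)$. By Lemma 1(b), $K_b\le k\{\min(\omega_b,t_0)\}$ for an absolute constant $t_0\in(0,1/2]$. We take $\omega$ below a sufficiently small absolute constant, and in particular $5\omega\le t_0$.

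*Step 1: The oscillation of $\omega_b$.* The function $\lambda_1(b)$ is convex, and $c_1$ is a subgradient, so $\lambda_1'(b)=c_1$ almost everywhere. Since $c_1=-\sum_{i\ge2}c_i$, the Cauchy–Schwarz inequality and (A.2) give $c_1^2\le\omega_b^2\delta_b/(1-b^2)$. Hence $|\omega_b'|\le\frac12\{\delta_b/(1-b^2)\}^{1/2}$, and

$$\sup_b\omega_b-\inf_b\omega_b\le\frac\pi2\int\delta_b^{1/2}\,d\nu\le\frac\pi2\,\delta^{1/2}\le\pi\omega. \tag{A.7}$$

If $\omega_b\ge\omega$ for all $b$, then $K_b\le k(\omega)$, and (2) and (A.3) finish the proof. Otherwise (A.7) shows that $\omega_b\le5\omega$ for all $b$. We assume this from now on.

*Step 2: The leading eigenvector of $B_b$ is close to that of $N$.* For every symmetric matrix $T$, in the Frobenius norm,

$$0\le\tfrac{1+b}2\|A_2-A_1T\|^2+\tfrac{1-b}2\|A_1-A_2T\|^2=1-2\operatorname{tr}(NT)+\operatorname{tr}(TB_bT).$$

In the basis $(e_i)$ take $T_{ij}=2N_{ij}/(\lambda_i+\lambda_j)$. This is the choice familiar from quantum Fisher information (Braunstein and Caves, 1994). It gives $\sum_{i,j}2N_{ij}^2/(\lambda_i+\lambda_j)\le1$. The diagonal terms sum to $1-\delta_b$, and $\lambda_1+\lambda_j\le1$ for $j\ge2$. Therefore

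$$\delta_b\ge4\sum_{j\ge2}N_{1j}^2=4\,|Ne_1-n_1e_1|^2. \tag{A.8}$$

Let $e$ be a leading unit eigenvector of $N$; it does not depend on $b$. Since $-B_0\preceq N\preceq B_0$, all other eigenvalues of $N$ are at most $\lambda_2(0)\le25\omega^2$. Also $(n_1-r\lambda_1)^2\le s^2$, so $n_1\ge r(1-25\omega^2)-2\omega$. For small $\omega$, then, $n_1$ exceeds all those other eigenvalues by at least $1/2$.

Expanding $e_1$ in eigenvectors of $N$, we deduce from (A.8) that $1-\langle e,e_1\rangle^2\le\delta_b$. Consequently $e^TB_be\ge\lambda_1\langle e,e_1\rangle^2\ge\lambda_1-\delta_b$. Since $\int B_b\,d\nu=B_0$,

$$\int\lambda_1(b)\,d\nu\le e^TB_0e+\delta. \tag{A.9}$$

*Step 3: The mean of $\omega_b$.* Let $\|N\|_*$ be the sum of the absolute eigenvalues of $N$. The negative eigenvalues have total absolute value $(\|N\|_*-r)/2$. Their eigenvectors are orthogonal to $e$, and $-N\preceq B_0$, so this total is at most $1-e^TB_0e$. That is,

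$$e^TB_0e\le1-\omega^2+(1-\|N\|_*)/2.$$

Since $\sum|n_i|\le\|N\|_*$, (A.2) gives $(1-|b|)(1-\|N\|_*)\le\delta_b$. Integrating, with $\int|b|\,d\nu=2/\pi$, we find $1-\|N\|_*\le4\delta$. Together with (A.9), this shows that

$$\int\omega_b^2\,d\nu\ge\omega^2-3\delta.$$

Let $\bar\omega=\int\omega_b\,d\nu$. By (A.7), $\int(\omega_b-\bar\omega)^2\,d\nu\le3\delta$. Thus $\bar\omega^2\ge\omega^2-6\delta$, which implies $\omega-\bar\omega\le6\delta/\omega$.

*Step 4: Conclusion.* Taylor's formula around $\bar\omega$ and the monotonicity of $k$ give, for absolute constants $C$ and $C'$,

$$\int k(\omega_b)\,d\nu\le k(\bar\omega)+C\delta\le k(\omega)+C'\delta/\omega.$$

For small $\omega$ we have $k(\omega_b)\ge1$ for all $b$. Using (2), (A.3), and $(s^2-\delta_b)^{1/2}\le s-\delta_b/(2s)$, we obtain

$$r-\rho\le s\int k(\omega_b)\,d\nu-\frac\delta{2s}\le s\,k(\omega)+\delta\Big(2C'-\frac1{4\omega}\Big).$$

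The last term is nonpositive once $\omega\le1/(8C')$. □

### A.4. Proof of Theorem 3 and the Corollary.

**Lemma 2.** *If $|y_i|\le\lambda_i$ for all $i$, then $\sum m_iy_i\ge\ell_*(\sum y_i)$.*

*Proof.* Let $h(u)=uq(u)$ and $h_*(u)=u\,q\{\max(u,u_1)\}$. Then $h_*\le h$ and $\ell_*(2u-1)=2h_*(u)-1$. The function $h_*$ is convex, being a product of nonnegative, nondecreasing convex functions.

For an index set $I$, put $u=\sum_{i\in I}\lambda_i$ and $Q_I=\sum_{i\in I}\lambda_ig_i^2$. If $0<u<1$, then

$$\sum_{i\in I}\lambda_im_i=E\frac{Q_I}{Q_I+Q_{I^c}}\ge E\frac{Q_I}{Q_I+1-u}\ge\sum_{i\in I}\frac{\lambda_i}u\,E\frac{ug_i^2}{ug_i^2+1-u}=h(u).$$

The first inequality uses convexity in $Q_{I^c}$, which is independent of $Q_I$. The second uses concavity in $Q_I$. The resulting bound is trivial for $u=0$ and $u=1$.

Now choose $I$ at random, including index $i$ with probability $\theta_i=(1+y_i/\lambda_i)/2$. Jensen's inequality gives $\sum\theta_i\lambda_im_i\ge h_*(\sum\theta_i\lambda_i)$, which is the assertion. □

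Suppose that the pair is exchangeable, and put $S=A_1+A_2$ and $D=A_1-A_2$. Independence of $X+Y$ and $X-Y$ means that $SD^T=0$. Since $4B_b=S^T(S+bD)+D^T(D+bS)$,

$$4\lambda_iSe_i=SS^T(S+bD)e_i,\qquad4\lambda_iDe_i=DD^T(D+bS)e_i.$$

The matrices $SS^T$ and $DD^T$ are positive semidefinite, so

$$0\le\langle Se_i,(S+bD)e_i\rangle=2(\lambda_i+n_i),\qquad0\le\langle De_i,(D+bS)e_i\rangle=2(\lambda_i-n_i).$$

Thus $|n_i|\le\lambda_i$. Apply Lemma 2 with $y_i=n_i$ and with $y_i=-n_i$. By (A.1), $\ell_*(r)\le\kappa_b\le-\ell_*(-r)$ for every $b$, and (2) gives the same bounds for $\rho$. Part (a) follows from (5) and (6).

For (b) we need $r^*>r_1$. Let $x^*$ solve $xR(x)=1/2$. The function $xR(x)$ is increasing and $0.64\,R(0.64)>0.51$, so $x^{*2}<0.64^2<\sqrt2-1$. In terms of $x=\{(1-u)/u\}^{1/2}$, we have $q=-(1+x^2)R'(x)$. By (3), its derivative with respect to $x$ at $x^*$ is

$$(x^{*4}+2x^{*2}-1)/(2x^*)<0.$$

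Hence $q$ is increasing in $u$ at $u=(1+r^*)/2$, and so $r^*>r_1$.

For $r\ge r^*$ we now have $\rho\ge\ell(r)\ge0$. For $0<r<r^*$, the pair (5) has $\rho<0$ when $d$ is large. Replacing $Y$ by $-Y$ preserves exchangeability and covers negative $r$. This proves (b).

For (c), note that $r-\ell_*(r)$ is increasing on $[-1,r_1]$, because $q(u_1)<1$. Its maximum is therefore attained where $\ell_*=\ell$, and equals $\Delta$. The pairs (5) approach this value. □

For an arbitrary Gaussian pair, $|n_i|\le|\alpha_i||\beta_i|\le\lambda_i/(1-b^2)^{1/2}$. Lemma 2 with $y_i=\pm(1-b^2)^{1/2}n_i$ gives $|\kappa_b-r|\le\Delta/(1-b^2)^{1/2}$. Combine this with (A.3) and Lemma 1(a), and put $b=\sin\phi$. Using $\Delta<0.479$,

$$|\rho-r|\le\frac2\pi\int_0^{\pi/2}\min\Big\{\frac{0.479}{\cos\phi},\Big(\frac\pi2\Big)^{1/2}\Big\}\,d\phi\approx0.806.$$

This proves the Corollary. □

### A.5. Proof of Theorem 4.

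Fix $b$, and let

$$\gamma=\{b^2+r^2(1-b^2)\}^{1/2},\qquad\mu_\pm=(1\pm\gamma)/2.$$

One linear transformation, the same for every $j$, takes $(g_j,g_j')$ to independent standard normal variables $(g_j^+,g_j^-)$ such that

$$\tfrac{1+b}2g_j^2+\tfrac{1-b}2g_j'^2=\mu_+(g_j^+)^2+\mu_-(g_j^-)^2.$$

In these variables write $g_jg_j'=n_+(g_j^+)^2+n_-(g_j^-)^2+n_0g_j^+g_j^-$. Taking expectations gives $n_++n_-=r$. The trace of the second quadratic form relative to the first does not depend on the coordinates, and it vanishes in the original ones. Hence $n_+/\mu_++n_-/\mu_-=0$, and so $n_\pm=\pm r\mu_\pm/\gamma$.

Let $Q^\pm=\sum_j\sigma_j^2(g_j^\pm)^2$. The cross terms contribute nothing by symmetry, and

$$\kappa_b=\frac r\gamma\,E\,\frac{\mu_+Q^+-\mu_-Q^-}{\mu_+Q^++\mu_-Q^-}.$$

Let $T_\pm$ be independent standard exponential variables divided by $Q^\pm$. Given $Q^\pm$, the event $T_+/\mu_+<T_-/\mu_-$ has probability $\mu_+Q^+/(\mu_+Q^++\mu_-Q^-)$. Since $T_+$ and $T_-$ are independent and identically distributed,

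$$\kappa_b=\frac r\gamma\,P\{|\log T_+-\log T_-|<\log(\mu_+/\mu_-)\}. \tag{A.10}$$

It remains to show that shrinkage makes $\log T_\pm$ more dispersed, in the sense of the dispersive order (Shaked and Shanthikumar, 2007). We have

$$P(T_\pm>t)=e^{-\Lambda(t)},\qquad\Lambda(t)=\tfrac12\sum_j\log(1+2t\sigma_j^2).$$

So $\log T_\pm=H(E_\pm)$, where $H=\log\Lambda^{-1}$ and the variables $E_\pm=\Lambda(T_\pm)$ are independent and standard exponential. For $z>0$, put $t=\Lambda^{-1}(z)$ and $y_j=\log(1+2t\sigma_j^2)$. Then

$$\sum y_j=2z,\qquad\frac1{H'(z)}=t\Lambda'(t)=\frac12\sum(1-e^{-y_j}).$$

Let $\tilde t$, $\tilde y_j$, and $\tilde H$ be the corresponding quantities for the sequence $(a_j\sigma_j)$, at the same $z$. When $\sigma_j>0$, the difference $\tilde y_j-y_j$ has the sign of $\tilde ta_j^2-t$. These differences sum to zero. Hence there is an index $k$ such that they are nonnegative for $j\le k$ and nonpositive for $j>k$. Convexity of the exponential and monotonicity of $y_j$ give

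$$\sum(e^{-y_j}-e^{-\tilde y_j})\le\sum e^{-y_j}(\tilde y_j-y_j)=\sum(e^{-y_j}-e^{-y_k})(\tilde y_j-y_j)\le0.$$

Therefore $\tilde H'\ge H'$, and $|\tilde H(E_+)-\tilde H(E_-)|\ge|H(E_+)-H(E_-)|$. The first assertion follows from (A.10) and (2).

The choice $a=(1,0,0,\ldots)$ gives $\rho(\sigma)\ge\rho_1=(2/\pi)\arcsin r$. A sequence with at most $d$ nonzero terms is obtained by shrinking $d$ equal terms, so $\rho(\sigma)\le\rho_d$ for such a sequence. In particular $\rho_d$ is nondecreasing in $d$, and it tends to $r$ by the law of large numbers. For a general sequence, truncation and bounded convergence give $\rho(\sigma)\le r$. □
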